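# Mixed Nash equilibria need polynomially many particles, even with unlimited time

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for mixed Nash equilibria keep many strategies in memory. In the quasistatic method of Ma and Ying, the fast player can replace particles by inner iterations. We ask how far this exchange can go for both players, when a method only has to return one random strategy whose law is $\epsilon$-optimal. For methods that access the game through Gibbs responses and the payoffs between stored particles, we prove that $\tilde\Omega(\epsilon^{-1/3})$ particles are necessary, even with unlimited time and unlimited numerical memory. We also show that $\tilde O(\epsilon^{-1/2})$ particles suffice, about the fourth root of the worst-case support size of an $\epsilon$-equilibrium. With at most $n^{1/10}$ queries to a game with $n$ strategies, the number needed is $\Theta(\epsilon^{-2}\log n)$. For arbitrary algorithms, subpolynomial memory would place all of P in subpolynomial space.

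## 1 Introduction

Passing to mixed strategies gives a nonconvex-nonconcave zero-sum game an equilibrium, but the unknowns become two probability distributions. In practice these are represented by particles. For a mixture of GANs each particle is a whole network, so the number of stored particles decides whether a method can be run at all.

Ma and Ying (2022) proved that a Wasserstein gradient flow finds the entropy-regularized equilibrium at every temperature, provided one player stays at its Gibbs response. They end by naming the cost of many generators and discriminators as the remaining obstacle. Their algorithm also suggests a remedy, since averaging over the inner loop can stand in for a large population of the fast player. Could a deeper arrangement of loops do the same for both players, and reach the equilibrium with a bounded or polylogarithmic number of particles?

Lower bounds on the support of an approximate equilibrium do not settle this. To play a mixed strategy one needs only a sample from it, and a method with few particles can produce a sample whose law has very large support. Its particles may also change forever while it records everything it has seen.

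We show that the answer is negative, although a large saving is possible. Here $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$ and $\log(1/\epsilon)$. The contributions are the following.

1. Our main theorem says that $\tilde\Omega(\epsilon^{-1/3})$ particles are necessary, whatever the running time. At inverse temperature $\beta$, about $\beta^{1/3}$ particles are necessary even for constant accuracy. A conditional polynomial bound covers algorithms outside our model.
2. We give a nested-loop method that uses $\tilde O(\epsilon^{-1/2})$ particles. It is slow, and some slowness is unavoidable: with few queries, the classical count $\epsilon^{-2}\log n$ is optimal up to a constant.

The exact exponent for unlimited time, which lies between $1/3$ and $1/2$, is left open.

## 2 Related work

Mean-field dynamics for zero-sum games were studied by Domingo-Enrich et al. (2020) and Ma and Ying (2022). Lu (2023) replaced the quasistatic limit by a finite ratio of speeds, and Mourrat and Pillaud-Vivien (2026) showed that equal speeds can produce oscillations. Finite-particle guarantees appear in Ding et al. (2023), Kim et al. (2024) and Cai et al. (2024). These are upper bounds for particular algorithms, with polynomially many particles. For mean-field minimization, Sharrock et al. (2026) identify the $1/k$ bias of the $k$-particle Gibbs measure and reduce it to $1/k^2$. We know of no earlier bound on the number of particles that holds for a general class of methods with unlimited time.

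Every game has $\epsilon$-optimal strategies with support $O(\epsilon^{-2}\log n)$ (Althöfer, 1994; Lipton and Young, 1994), and this is tight (Klein and Young, 2015). Grigoriadis and Khachiyan (1995) find such strategies by sampling Gibbs responses. Hazan and Koren (2016) bound the time needed to solve games with best-response oracles.

Several of our tools come from other areas. Hiding a global inconsistency behind local symmetries is the idea of Cai, Fürer and Immerman (1992). We test solvability of the resulting linear system by duality, as Roberson (2022) does. The link between pebble games and graphs of bounded pathwidth is developed by Montacute and Shah (2021). Our local constraints form a Tanner code (Tanner, 1981), and they use low-degree polynomials to stop errors from multiplying, as in Goldwasser et al. (2015). Lemma 3 is an energy-barrier bound in the spirit of Bravyi and Haah (2011). For the upper bound, Grohe et al. (2014) showed that the stable partition of colour refinement preserves the solutions of a linear program. We prove a convergence rate in the number of rounds, using a counting argument related to Hopcroft (1971).

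## 3 Particle methods with exact inner loops

Let $\mathcal X,\mathcal Y$ be sets with at most $n$ elements, $n\ge3$, and let $K:\mathcal X\times\mathcal Y\to[-1,1]$. The first player minimizes. For a discretized manifold, $\log n$ plays the role of the dimension. Integrals and densities refer to the uniform probability measures. Write

$$U(x,q)=\int K(x,y)q(y)\,dy,\qquad V(y,p)=\int K(x,y)p(x)\,dx,$$

$$\operatorname{gap}(p)=\max_yV(y,p)-\min_{p'}\max_yV(y,p').$$

We call $p$ *$\epsilon$-optimal* if $\operatorname{gap}(p)\le\epsilon$. The Nikaido–Isoda error of a pair is the sum of the two players' gaps, so it is enough to treat the first player.

For $\beta>0$, the quasistatic response and free energy are

$$q[p]=\frac{e^{\beta V(\cdot,p)}}{Z_q(p)},\qquad F_\beta(p)=\beta^{-1}\log Z_q(p)+\beta^{-1}\int p\log p,$$

where $Z_q(p)$ is the normalizing constant. As in Ma and Ying (2022), $\log Z_q$ is convex and $F_\beta$ has a unique minimizer $p_\beta$. With $q_\beta=q[p_\beta]$ it forms the regularized equilibrium:

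$$p_\beta\propto e^{-\beta U(\cdot,q_\beta)},\qquad q_\beta\propto e^{\beta V(\cdot,p_\beta)}.\tag{1}$$

Since $|F_\beta(p)-\max_yV(y,p)|\le\beta^{-1}\log n$ for every $p$,

$$\operatorname{gap}(p_\beta)\le2\beta^{-1}\log n.\tag{2}$$

A *response* to $x_1,\dots,x_j$ is a random $y$ with density proportional to
$$g\big(K(x_1,y),\dots,K(x_j,y)\big),$$
where $g$ is any bounded positive function chosen by the caller. Responses of the first player are defined in the same way. A constant $g$ gives a uniform draw. The exponential of $\beta$ times the average gives an inner loop run to equilibrium.

**Definition.** A *$k$-particle method* has $k$ slots, initially empty. In one step it empties a slot and refills it with a response of either player to the opposing particles in the other slots. It then learns the payoffs between those particles and the new one. Its choices may depend on all payoffs seen so far, on $|\mathcal X|$ and $|\mathcal Y|$, and on private randomness. It stops almost surely and returns a stored particle of the first player. The law of this particle is its *output*.

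Time, arithmetic and the storage of numbers are unrestricted. The method cannot write down a strategy except by keeping it in a slot. Weighted particles are included because weights are numbers, and time averages are included because the method may stop at a random time.

We first settle the case of few queries. Here no restriction on memory is needed, because the size of the inner loop is already the obstacle.

**Theorem 1.** *Let $n$ be sufficiently large and $n^{-1/50}\le\epsilon\le1/4$. Consider a randomized algorithm that may evaluate $K$ at any pair and request responses to any list of at most $k$ strategies. If it makes at most $n^{1/10}$ such queries and its output is $\epsilon$-optimal in every $n\times n$ game, then*
$$k>\frac{\log n}{16\epsilon^2}.$$

The proof, in Appendix A, hides one profitable strategy among many that overfit the list.

### 3.1 Examples

**Stochastic fictitious play.** Draw $x_t\propto\exp(-\eta\sum_{i<t}K(\cdot,y_i))$ and $y_t\propto\exp(\eta\sum_{i<t}K(x_i,\cdot))$, with $\eta$ of order $\epsilon$. After $O(\epsilon^{-2}\log n)$ rounds, a uniformly chosen $x_t$ has an $\epsilon$-optimal law (Grigoriadis and Khachiyan, 1995). Hence Theorem 1 is sharp up to a constant.

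**The quasistatic method.** The definition applies unchanged on a compact manifold. With $N$ slow particles and an exact inner loop, the continuous-time method of Ma and Ying is a Langevin diffusion with invariant density proportional to $Z_q(\frac1N\sum_i\delta_{x_i})^{-N}$. This law can be sampled to any accuracy with $N+1$ slots: draw the $x_i$ uniformly, estimate $Z_q$ in the last slot, and accept or reject. Lower bounds for $(N+1)$-particle methods therefore apply to its long-run output.

## 4 Lower bound analysis

With unlimited time a method can inspect every strategy, so the argument for Theorem 1 fails. A different obstruction remains.

**Theorem 2 (main theorem).** *There are absolute constants $c,C>0$ with the following property. For every $k\ge2$ there are two games $K_0,K_1$ on the same strategy sets, with $\log n\le C\log^2k$, such that for every $k$-particle method:*

*(a) in at least one of the games, the output has gap at least $c/(k^3\log^2k)$;*

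*(b) for each $\beta\ge Ck^3\log^4k$, in at least one of the games the output has total variation distance at least $1/3$ from $p_\beta$.*

Thus $\epsilon$-optimality requires $\Omega(\epsilon^{-1/3}\log^{-2/3}(1/\epsilon))$ particles, already when $\log n=O(\log^2(1/\epsilon))$.

**Remark 1.** Part (a) also holds for two $C^\infty$ payoffs on the circle, bounded by one (Appendix B.5). It therefore applies under the assumptions of Ma and Ying.

**Proof sketch.** The games pass one bit through a long sequence of layers. The bit affects the equilibrium with only polynomial loss, while following it through the layers takes more than $k$ particles. We give the construction and four lemmas here, with full proofs in Appendix B.

Set
$$M=7k,\qquad w=\lceil\log_3M\rceil+1,\qquad 2L+1=(2k+3)(2w+1).$$
Let $\theta\ge8$ be the least integer with $2^\theta>256\,\theta(L+1)M$, and put
$$r=8\theta,\qquad s=8(L+1)r,\qquad \gamma=\frac1{8M(L+1)^2}.$$
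Let $\mathbb F$ be a prime field with $2s<|\mathbb F|\le4s$.

We use a graph with layers $\Gamma_0,\dots,\Gamma_{2L}$. Each layer consists of $s$ blocks of $M$ vertices. Any two blocks in consecutive layers are joined by a perfect matching.

**Lemma 1.** *The matchings can be chosen so that any sets $R\subset\Gamma_t$ and $R'\subset\Gamma_{t+1}$, each of size at most $M$, are joined by at most $\frac r8(|R|+|R'|)$ edges.*

Fix such matchings. At a vertex $v$, label the edge to block $i$ of the previous layer by $i$, and the edge to block $i$ of the next layer by $s+i$. These labels $\xi_{v,e}$ are distinct elements of $\mathbb F$. For $v$ in an interior layer, let $W_v$ be the space of polynomials over $\mathbb F$ of degree less than $r$. For $v\in\Gamma_0\cup\Gamma_{2L}$, let $W_v=\{0\}$.

The first player chooses a pair $(u,f)$ with $u$ in an even layer and $f\in W_u$, or an outside option $x_*$. The second chooses a pair $(v,h)$ with $v$ in an odd layer and $h\in W_v$, or a strategy $y_*$. The *type* of a strategy is its vertex, or the symbol $x_*$ or $y_*$.

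Let $\omega_e=1$ if the edge $e$ meets $\Gamma_{2L}$, and $\omega_e=0$ otherwise. In game $b\in\{0,1\}$, the strategies $(u,f)$ and $(v,h)$ *agree* if $e=uv$ is an edge and
$$h(\xi_{v,e})=f(\xi_{u,e})+b\,\omega_e .$$
Define

$$K_b((u,f),(v,h))=\begin{cases}+1&\text{if they agree and $u$ is in the layer before $v$},\\-1&\text{if they agree and $u$ is in the layer after $v$},\\0&\text{otherwise},\end{cases}$$

$$K_b((u,f),y_*)=\frac1{L+1}-\mathbf 1_{u\in\Gamma_0},\qquad K_b(x_*,\cdot)=2\gamma .$$

The two games call for opposite decisions about the outside option.

**Lemma 2.** *If $p$ gives probability $\lambda$ to $x_*$, its gap is at least $\lambda\gamma$ in $K_0$ and at least $(1-\lambda)\gamma$ in $K_1$.*

To describe what a method can learn, consider functions $\Lambda$ from the edges to $\mathbb F$. Such a function *touches* a vertex if it is nonzero on an incident edge. A vertex $v$ is a *defect* of $\Lambda$ if
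$$\sum_{e\ni v}\Lambda(e)f(\xi_{v,e})\ne0\quad\text{for some }f\in W_v.$$
A *$k$-sweep* is a sequence $0=\Lambda_0,\Lambda_1,\dots,\Lambda_N$ together with vertex sets $B_1,\dots,B_N$ of size at most $k$, such that for each *move* $\tau=1,\dots,N$:

- $\Lambda_\tau-\Lambda_{\tau-1}$ is supported on one edge, whose ends lie in $B_\tau$;
- all defects of $\Lambda_{\tau-1}$ and of $\Lambda_\tau$ lie in $B_\tau$.

**Lemma 3.** *No $k$-sweep ends at a function that has no defects and touches a vertex in every layer.*

This is the central step. We find nested intervals of moves during which more and more disjoint groups of layers must all meet $B_\tau$. A method that distinguished the two games would produce a forbidden sweep, with $B_\tau$ the stored types. This gives the last lemma.

**Lemma 4.** *For every $k$-particle method, the type of the returned particle has the same law in $K_0$ and $K_1$. This holds even if the method is told the type of each particle it draws.*

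Lemmas 2 and 4 force a gap of at least $\gamma/2$ in one of the games.

Theorem 2 does not cover methods that read the coordinates of a strategy, such as descent-ascent at a finite ratio of speeds. For these the natural resource is the number of bits, and we obtain a conditional bound. It is a short consequence of a theorem of Goldwasser et al. (2015), derived in Appendix C.

**Theorem 3.** *For $n\times n$ games with rational entries of $O(\log n)$ bits in $[-1,1]$, distinguishing value at most $0$ from value at least $1/n$ is P-hard under logarithmic-space reductions.*

*Suppose that for every $a>0$ some randomized algorithm, with read-only access to the payoffs, $O(n^a)$ bits of workspace and no time limit, samples from a $1/(8n)$-optimal strategy of every such game. Then every language in P can be decided in deterministic space $O(N^a)$ for every $a>0$, where $N$ is the input length.*

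## 5 The nested-loop method

We now show that time can replace most of the particles. The method nests many loops, each holding one particle, and uses them to sort strategies into classes.

Let $c_0(z)$ be the player who owns the strategy $z$. Let $c_{j+1}(z)$ consist of $c_j(z)$ and the law of the pair
$$\big(\text{payoff between $z$ and $z'$},\ c_j(z')\big),$$
where $z'$ is a uniform strategy of the opponent. This is colour refinement of the payoff matrix.

If $p$ is a function of $c_j$, then $V(y,p)$ is determined by $c_{j+1}(y)$. So the quasistatic free energy of $p$ can be evaluated from the colours and their frequencies.

> **Algorithm 1: Nested-loop method.** Input: $\beta$ and a depth $j$.
>
> *To find $c_i(z)$ for a stored $z$ and $i\ge1$:* find $c_{i-1}(z)$. Then repeatedly draw a uniform opposing $z'$ into a free slot, record its payoff against $z$ and its colour $c_{i-1}(z')$, and free the slot. Round the frequencies to multiples of the reciprocal of the number of opposing strategies.
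>
> 1. Find the laws of $c_j(x)$ and $c_{j+1}(y)$ for uniform $x$ and $y$, by sampling and rounding.
> 2. Compute the minimizer $\hat p$ of $F_\beta$ among densities that are functions of $c_j$.
> 3. Draw $x$ uniformly, find $c_j(x)$, and return $x$ with probability $\hat p(x)/n$. Otherwise repeat this step.

**Theorem 4.** *Let $\beta\ge1$ and $0<\delta\le1/2$. With suitable depth and sample sizes, Algorithm 1 has output within total variation distance $\delta$ of $p_\beta$ in every game, using*
$$O\Big(\sqrt\beta\,\log n\,\log\frac{\beta\log n}{\delta}\Big)$$
*particles. In particular, for $0<\epsilon\le1/2$, an $\epsilon$-optimal output needs only $O\big(\epsilon^{-1/2}\log^{3/2}n\,\log(\epsilon^{-1}\log n)\big)$ particles.*

**Remark 2.** The square root comes from the zero-sum structure. The squared error after $j$ rounds is bounded by $2\beta$ times the product of two consecutive increments, as shown in Appendix D. The method uses exact payoffs and a large table of colours, and its running time is exponential in the depth. It is not intended as a practical algorithm.

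## 6 Discussion

Iterations can replace particles only up to a point. With few queries the required number is $\Theta(\epsilon^{-2}\log n)$. With unlimited time it lies between $\epsilon^{-1/3}$ and $\epsilon^{-1/2}$, up to logarithms. Exact Gibbs responses are free in all of these statements, so the cost of weak regularization is separate from the slow mixing of Langevin dynamics.

Two questions remain. The first is the exact exponent. In our construction one of the three factors of $k$ is spent on making the layers sparse, so that $k$ particles cannot pin down a layer. Algorithm 1 never pins anything, which suggests that the upper bound may be the one to improve. The second is the intermediate regime, with time polynomial in $n$.

All our lower bounds concern the worst case. They indicate that training mixtures of GANs with very few networks has to use more about the payoff than its boundedness and the ability to sample responses.

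## A Proof of Theorem 1

Put $T=n^{1/10}$ and suppose $k\le\log n/(16\epsilon^2)$. Let $K^\circ$ have independent uniform entries in $\{\pm1\}$. Obtain $K$ by choosing a uniform column $y^\dagger$ and replacing its entries by independent signs of mean $2\epsilon$.

Fix the private randomness of the algorithm. Each answer has at most $n$ possible values, so at most $n^T$ different queries can ever be asked.

Consider a query for a response $y$ to distinct rows $x_1,\dots,x_j$, with function $g$. Repeated rows can be absorbed into $g$. For uniform $\sigma\in\{\pm1\}^j$, choose $\tau>0$ with
$$\mathbb P(g(\sigma)>\tau)\le n^{-1/2}\le\mathbb P(g(\sigma)\ge\tau).$$
By the Chernoff bound and a union bound, except with probability $n^Te^{-\sqrt n/8}$, every such query has at least $\sqrt n/2$ columns of $K^\circ$ at which $g\ge\tau$. Call this the good event.

Run the algorithm on $K^\circ$. This run is independent of $y^\dagger$ and of the new entries. Couple a run on $K$ so that the two agree for as long as possible. The response laws for $y$ in the two games coincide when conditioned on not returning $y^\dagger$. So the runs can first separate at a given query only in the following ways.

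- The query names $y^\dagger$, or the response in $K^\circ$ is $y^\dagger$. This has probability at most $(k+1)/n$.
- The response in $K$ is $y^\dagger$, and $g\le\tau$ at the new column. On the good event this has probability at most $2n^{-1/2}$.
- We have $g>\tau$ at the new column. The likelihood ratio of its $j$ entries against uniform signs has second moment $(1+4\epsilon^2)^j\le n^{1/4}$. By Cauchy–Schwarz, this has probability at most $n^{-1/8}$.

Summing over the queries, the runs separate with probability at most $2n^{-1/40}$ for large $n$. The row returned in the run on $K^\circ$ is independent of the new entries. Hence the output $\hat p$ in $K$ satisfies
$$\mathbb E\,V(y^\dagger,\hat p)\ge2\epsilon-4n^{-1/40}.$$

Except with exponentially small probability, at least $n/8$ rows have entry $-1$ in column $y^\dagger$. Play uniformly on these rows. Hoeffding's inequality for the other columns shows that the expected value of the game is at most $C\sqrt{\log n/n}$. Since $\epsilon\ge n^{-1/50}$, we get $\mathbb E\operatorname{gap}(\hat p)>\epsilon$ for large $n$. So the algorithm fails in some game. ∎

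## B Proof of Theorem 2

### B.1 Proof of Lemma 1

It suffices to treat two layers and repeat the resulting graph. Choose the matchings independently and uniformly. Since $M(M-1)\cdots(M-j+1)\ge(M/\mathrm e)^j$ for $j\le M$, any $j$ prescribed pairs are all edges with probability at most $(\mathrm e/M)^j$.

Let $a=|R|+|R'|\le2M$. There are at most $a^2/4$ pairs between $R$ and $R'$. The probability of at least $\theta a$ edges is therefore at most
$$\Big(\frac{\mathrm ea}{4\theta}\cdot\frac{\mathrm e}M\Big)^{\theta a}\le\Big(\frac{\mathrm e^2}{2\theta}\Big)^{\theta a}\le2^{-\theta a}.$$
There are at most $(2sM)^a$ choices of $(R,R')$, and $2^\theta>4sM$ by the choice of $\theta$. The total probability over $a\ge1$ is less than one. ∎

### B.2 Proof of Lemma 2

Let $v_b$ be the value of $K_b$ with $x_*$ removed. Each layer has $sM$ vertices, and each vertex has $s$ neighbours in each adjacent layer.

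*We have $v_0\le\gamma$.* Let the first player choose $(u,0)$ with $u$ uniform over the even layers. The payoff is zero against $y_*$. It is also zero against each $(v,0)$, since the two sides cancel. A nonzero $h\in W_v$ has fewer than $r$ roots, so the payoff against $(v,h)$ is at most $r/((L+1)sM)=\gamma$.

*We have $v_1\ge3\gamma$.* Let $p$ avoid $x_*$, and let $\alpha$ be its mass on $\Gamma_0$. If $\alpha\le\frac1{2(L+1)}$, then $y_*$ earns at least $\frac1{2(L+1)}\ge3\gamma$.

Otherwise, let the second player choose $(v,0)$ with $v$ uniform over the odd layers. Multiplied by $LsM$, the expected payoff against $(u,f)$ is:

- $s$ if $u\in\Gamma_0$;
- $0$ if $u\in\Gamma_{2L}$, because $\omega_e=1$ prevents agreement;
- $0$ if $u$ is interior and $f=0$;
- at least $-r$ if $f\neq0$.

The expected payoff against $p$ is thus at least $(\alpha-r/s)/(LM)\ge3\gamma$.

The row $x_*$ is constant. So a strategy with mass $\lambda$ on $x_*$ has worst-case payoff at least $2\gamma\lambda+(1-\lambda)v_b$, while the full game has value $\min(2\gamma,v_b)$. Subtracting gives both claims. ∎

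### B.3 Proof of Lemma 3

**A local inequality.** Let $\nu_t(\Lambda)$ count the touched vertices in $\Gamma_t$, and let $\delta_t(\Lambda)$ count the defects there. Every defect is touched.

A touched interior vertex that is not a defect has more than $r$ nonzero edges. Otherwise, Lagrange interpolation would give a polynomial of degree less than $r$ that vanishes at all but one of their labels, and the vertex would be a defect.

Suppose $0<t<2L$ and $\nu_{t-1},\nu_t,\nu_{t+1}\le M$. Let $R$ be the set of touched vertices in $\Gamma_t$ that are not defects. Their nonzero edges end at touched vertices, so Lemma 1 gives $r|R|\le\frac r8(2|R|+\nu_{t-1}+\nu_{t+1})$. Hence

$$\nu_t\le\delta_t+\tfrac16(\nu_{t-1}+\nu_{t+1}).\tag{3}$$

Divide the layers into $2k+3$ consecutive *zones* $D_{-k-1},\dots,D_{k+1}$ of $2w+1$ layers each. Suppose $\nu_t\le M$ throughout a zone that contains at most $\delta$ defects. Applying (3) $w$ times, inward from both ends, bounds the count in the middle layer:

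$$\nu_{\rm mid}\le\tfrac32\delta+3^{-w}M<\tfrac32\delta+1.\tag{4}$$

**Intervals of moves.** Suppose a forbidden sweep exists. For an interval $I=\{a+1,\dots,b\}$ of moves, its *increments* are the differences $\Lambda_{\tau'}-\Lambda_\tau$ with $a\le\tau\le\tau'\le b$. Each increment has at most $2k$ defects. Call $I$ *large at $t$* if some increment has $\nu_t\ge M$.

*Claim 1. If $I$ is large at $t$, then it is large at every layer to the left of $t$, or at every layer to the right of $t$.*

Suppose it is large at neither $t_1<t$ nor $t_2>t$. Take an increment $\Lambda_{\tau'}-\Lambda_\tau$ with $\nu_t\ge M$. Reduce $\tau'$ to the first index at which $\max_{t_1\le t'\le t_2}\nu_{t'}$ reaches $M$. One move changes each count by at most one, so this maximum equals $M$. It is attained strictly between $t_1$ and $t_2$. Then (3) gives $M\le2k+M/3$, which contradicts $M=7k$.

*Claim 2. If $I$ is large at the middle layer of a zone $D$, then some subinterval $I'$ is large at a layer of $D$, and $B_\tau$ meets $D$ for every $\tau\in I'$.*

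Take an increment with $\nu_{\rm mid}\ge M$. Among the moves that make it up, group those for which $B_\tau$ meets $D$ into maximal consecutive runs. The other moves change no edge incident to the middle layer.

Suppose no run is large at a layer of $D$. Then (4) applies to the total change over each run. If a run is preceded and followed by moves whose sets miss $D$, its initial and final functions have no defects in $D$. Its total change then has none either, so by (4) it does not touch the middle layer.

At most two runs remain. By (4) with $\delta=2k$, each touches at most $3k$ vertices of the middle layer. The whole increment therefore has $\nu_{\rm mid}\le6k<M$, a contradiction. So one of the runs serves as $I'$.

**Induction.** For $j=0,\dots,k+1$ we construct an interval $I_j$ and a block of consecutive zones, consisting of $D_0$ and $j$ others, such that:

- $I_j$ is large at some layer of the block;
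- for every $\tau\in I_j$, the set $B_\tau$ meets each of the $j$ other zones.

The final function $\Lambda_N$ has no defects and touches the middle layer of $D_0$. By (4), it has $\nu_t>M$ somewhere in $D_0$. So $I_0=\{1,\dots,N\}$ works.

Given $I_j$ with $j\le k$, the block has a neighbouring zone on each side. By Claim 1, $I_j$ is large at the middle layer of one of them. Add this zone to the block, and let $I_{j+1}\subset I_j$ be given by Claim 2.

The interval $I_{k+1}$ is nonempty because it is large. Each of its sets $B_\tau$ meets $k+1$ disjoint zones, contradicting $|B_\tau|\le k$. ∎

### B.4 Proof of Lemma 4

A response can be simulated by rejection sampling within its own slot. We may therefore assume that every draw is uniform. Fix the private randomness.

A finite *transcript* lists the types drawn and the payoffs observed. It determines every choice of the method, including which draws are stored together. We show that each transcript has the same probability in both games. Since the method stops almost surely, this proves the lemma.

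Let $v_i$ be the type of draw $i$. Let $\mathcal M$ be the set of pairs $(i,j)$ such that $i$ belongs to the first player, $j$ belongs to the second, they are stored together at some step, and $e(i,j)=v_iv_j$ is an edge. Consider the linear system

$$f_j(\xi_{v_j,e})-f_i(\xi_{v_i,e})=\omega_e,\qquad (i,j)\in\mathcal M,\quad e=e(i,j),\tag{5}$$

with one unknown $f_i\in W_{v_i}$ for each draw whose type is a vertex.

If (5) has a solution, add $f_i$ to the polynomial of draw $i$. This preserves types and turns agreement in $K_0$ into agreement in $K_1$ for every pair in $\mathcal M$. All other observed payoffs depend only on types. We obtain a bijection between the sequences of draws that produce the transcript in the two games, so the probabilities are equal.

Suppose (5) has no solution. Then there are multipliers $\lambda_{ij}\in\mathbb F$ for which the left sides sum to the zero functional, while

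$$\sum_{(i,j)\in\mathcal M}\lambda_{ij}\,\omega_{e(i,j)}\ne0.\tag{6}$$

Order $\mathcal M$ by the step at which the two draws are first stored together, breaking ties arbitrarily. Let $\Lambda_\tau(e)$ be the sum of $\lambda_{ij}$ over those of the first $\tau$ pairs with $e(i,j)=e$. Let $B_\tau$ be the set of vertex types stored at the step of the $\tau$-th pair.

The terms of each single draw sum to the zero functional on its space $W_v$. A draw that is not stored at that step has all its pairs before the $\tau$-th, or all after it. Hence a vertex outside $B_\tau$ is a defect of neither $\Lambda_{\tau-1}$ nor $\Lambda_\tau$. We have a $k$-sweep, and its final function $\Lambda$ has no defects.

Test $\Lambda$ against the constant polynomial $1$ and sum over an interior layer. This shows that the totals of $\Lambda$ over the edges on the two sides of the layer are opposite. By (6), the total over the edges meeting $\Gamma_{2L}$ is nonzero. So all these totals are nonzero, and $\Lambda$ touches every layer. This contradicts Lemma 3. ∎

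### B.5 Conclusion, and smooth payoffs

Our parameters satisfy $L=O(k\log k)$ and $r=O(\log k)$. Hence $\gamma^{-1}=O(k^3\log^2k)$. We may take $n=(L+1)sM|\mathbb F|^r+1$, so $\log n=O(\log^2k)$.

By Lemma 4, a method returns $x_*$ with the same probability $\lambda$ in both games. By Lemma 2, one of its two gaps is at least $\gamma/2$. This proves (a).

If $\beta\ge12\gamma^{-1}\log n$, then (2) and Lemma 2 show that $p_\beta$ gives $x_*$ probability at most $1/6$ in $K_0$ and at least $5/6$ in $K_1$. One of these differs from $\lambda$ by at least $1/3$. This proves (b). ∎

For Remark 1, divide the circle into equal arcs, one for each strategy of the first player. Fix a smooth $\chi:(0,1)\to[0,1]$ with compact support that attains $1$. To the point $x$ at relative position $t$ in arc $i$, assign the mixed strategy
$$\sigma(x)=\chi(t)\delta_i+(1-\chi(t))\delta_{x_*}.$$
Do the same for the second player with $y_*$. Let $\tilde K_b(x,y)$ be the expected payoff between the two assigned strategies.

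This function is smooth and bounded by one. Every pure strategy is represented, so the gap of $p$ in $\tilde K_b$ equals the gap of $\int\sigma\,dp$ in $K_b$. A method for $\tilde K_b$ is simulated by a method for $K_b$ that sees types and draws the relative positions privately. At the end, the simulation keeps its particle with probability $\chi(t)$, and otherwise draws until it finds $x_*$. Lemmas 2 and 4 apply to this simulation.

## C Proof of Theorem 3

We use two published results.

- Every language in P has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time, with completeness at least $2/3$ and soundness error at most $1/3$ (Goldwasser et al., 2015).
- A language decided by a probabilistic machine in space $S\ge\log N$, with no time limit, can be decided deterministically in space $O(S^2)$ (Borodin et al., 1983).

Fix a language in P and an input. Give the verifier a clock, and let it toss coins and receive messages one bit at a time. Its configurations form an acyclic graph of polynomial size $R$, constructible in logarithmic space.

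Because the coins are public, the prover knows the configuration. The best acceptance probability $h(u)$ from a configuration $u$ is thus $1$ at accepting configurations and $0$ at rejecting ones. Elsewhere,
$$h(u)=\max_\alpha\sum_vP(v\mid u,\alpha)h(v),$$
where $\alpha$ ranges over at most two actions. Let $u_0$ be the initial configuration.

Form a game whose rows are the configurations and one dummy row. Writing $p(u)$ for the probability of row $u$, take columns with expected payoffs

- $\sum_vP(v\mid u,\alpha)p(v)-p(u)$, for each nonterminal $u$ and action $\alpha$;
- $1/R-p(u)$, for each accepting $u$;
- $p(u_0)-1/(3R)$.

If $h(u_0)\le1/3$, put $p=h/R$ and give the remaining mass to the dummy row. All payoffs are then at most zero.

If $h(u_0)\ge2/3$, suppose all payoffs of some $p$ are at most $\eta$, where $\eta\ge0$. Backward induction gives $p(u)\ge h(u)/R-R\eta$. The last column then gives
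$$\frac2{3R}-R\eta\le\frac1{3R}+\eta .$$
So the value is at least $1/(3R(R+1))$. Duplicating rows and columns up to size $n=3R(R+1)$ proves the hardness claim.

For the second claim, replace one duplicate row by a constant row with payoff $1/(2n)$. As in Lemma 2, a $1/(8n)$-optimal strategy uses this row with probability at most $1/4$ in the first case and at least $3/4$ in the second. The assumed samplers therefore decide the language with bounded error in space $N^{O(a)}$, recomputing payoffs as needed. The second cited result makes this deterministic, and $a>0$ is arbitrary. ∎

## D Proof of Theorem 4

Work on the disjoint union of $\mathcal X$ and $\mathcal Y$, with the uniform probability measure on each part. Define
$$(Af)(x)=-\int K(x,y)f(y)\,dy,\qquad (Af)(y)=\int K(x,y)f(x)\,dx.$$
Then $\langle f,Af\rangle=0$ and $|\langle f,Ag\rangle|\le\|f\|_1\|g\|_1$. Moreover, $A$ maps functions of $c_j$ to functions of $c_{j+1}$.

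Let $\rho=(p_\beta,q_\beta)$. By (1), $\log\rho-\beta A\rho$ is a function of $c_0$. Let $\Pi_j$ denote averaging over the classes of $c_j$, and put
$$\rho_j=\Pi_j\rho,\qquad d_j=\rho_j-\rho_{j-1},\qquad e_j=\|\rho-\rho_j\|_1 .$$

**Step 1: the error is controlled by two increments.** Let $j\ge1$. The function $\rho-\rho_j$ is orthogonal to every function of $c_j$. Pinsker's inequality, applied in both directions for each player, gives

$$\begin{aligned}\tfrac12e_j^2&\le\langle\rho-\rho_j,\log\rho-\log\rho_j\rangle=\beta\langle\rho-\rho_j,A\rho\rangle\\&=\beta\langle\rho-\rho_j,A\rho_j\rangle=\beta\langle\rho-\rho_j,Ad_j\rangle=\beta\langle d_{j+1},Ad_j\rangle .\end{aligned}$$

The last three equalities use, in order, that $A$ is skew, that $A\rho_{j-1}$ is a function of $c_j$, and that $Ad_j$ is a function of $c_{j+1}$. Hence $e_j^2\le2\beta\|d_j\|_1\|d_{j+1}\|_1$, and

$$e_j\le\sqrt{\beta/2}\,\big(\|d_j\|_1+\|d_{j+1}\|_1\big).\tag{7}$$

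**Step 2: the increments have a small sum.** For every $f$,

$$\sum_{j\ge1}\|(\Pi_j-\Pi_{j-1})f\|_1\le2\log n\,\|f\|_1.\tag{8}$$

By the triangle inequality it suffices to check a unit mass at one strategy $z$. If $C_j$ is the class of $z$ under $c_j$, the $j$-th term equals
$$2\Big(1-\frac{|C_j|}{|C_{j-1}|}\Big)\le2\log\frac{|C_{j-1}|}{|C_j|},$$
and the sum telescopes.

**Step 3: geometric decay.** Put $B=2\sqrt{2\beta}\log n$ and $T_i=\sum_{j>i}e_j$. Sum (7) over $j>i$ and apply (8) to $f=\rho-\rho_i$. This gives $T_i\le Be_i$. For $i\ge1$ we have $e_i=T_{i-1}-T_i$, so $T_i\le\frac B{B+1}T_{i-1}$. Since $e_0\le4$,

$$e_j\le T_{j-1}\le4B\Big(\frac B{B+1}\Big)^{j-1}.\tag{9}$$

**Step 4: the restricted minimizer.** Averaging does not increase $\int p\log p$, and $\beta^{-1}\log Z_q$ is $1$-Lipschitz in $L^1$. Therefore
$$F_\beta(\hat p)\le F_\beta(\Pi_jp_\beta)\le F_\beta(p_\beta)+e_j .$$
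Convexity of $\log Z_q$ and (1) give
$$F_\beta(p)-F_\beta(p_\beta)\ge\int U(\cdot,q_\beta)(p-p_\beta)+\beta^{-1}\int(p\log p-p_\beta\log p_\beta)=\beta^{-1}\mathrm{KL}(p\,\|\,p_\beta).$$
So $\hat p$ is within total variation distance $\sqrt{\beta e_j/2}$ of $p_\beta$. By (9), this is at most $\delta/2$ for some $j=O(B\log(\beta B/\delta))$.

**Step 5: counting slots.** With $z$ stored, finding $c_i(z)$ takes $i$ further slots. Each law to be found has at most $n$ atoms, and their masses are multiples of the reciprocal of a known integer that is at most $n$. By Hoeffding's inequality and induction on $i$, large enough samples recover it exactly with any prescribed confidence, uniformly over games.

Algorithm 1 thus uses $j+2$ slots. Each trial in its last step succeeds with probability $1/n$. Stop after a large fixed number of trials, and choose the sample sizes so that the total probability of a wrong colour, a wrong law or no acceptance is at most $\delta/2$. The output is then within $\delta$ of $p_\beta$.

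Finally, take $\beta=4\epsilon^{-1}\log n$ and $\delta=\epsilon/4$. By (2), the gap of the output is at most $\epsilon/2+2\delta=\epsilon$. ∎
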